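# A Window Hierarchy and Size Bounds for Linear Formulations of the Quadratic Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic minimum spanning tree problem asks for a cheapest spanning tree when costs are attached to pairs of edges. Pereira, Gendreau and da Cunha gave a hierarchy of linear programming bounds whose level $K$ enumerates all forests with $K$ edges. For every connected simple graph on $n$ vertices, we construct a hierarchy that is at least as strong at each level. Its polytope is strictly smaller at every level $K\le n-2$ if the graph has a cycle of length at least four. It enumerates at most $n^2g^K$ forests, where $g$ is the geometric mean of the vertex degrees. On complete graphs with $K$ fixed, the count drops from $\Theta(n^{2K})$ to $O(n^{K+1})$. On graphs of bounded average degree, level $O(\log n)$ can be evaluated in polynomial time. We then prove that every cost-independent linear relaxation that matches the original level $K$ for all costs has at least $(cg)^K/(nK)-1$ inequalities, for an absolute constant $c>0$. The new formulation therefore has the least possible size on each graph, up to a factor $2^{O(K)}n^{O(1)}$.

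**Keywords:** Quadratic 0-1 programming, Spanning trees, Lagrangian relaxation, Extended formulations

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices and $m$ edges, and let $Q=(q_{ij})_{i,j\in E}$ be a real matrix. In the quadratic minimum spanning tree problem (QMSTP), one minimizes

$$\sum_{i,j\in E}q_{ij}x_ix_j$$

over the incidence vectors $\mathbf x$ of spanning trees of $G$.

The problem is NP-hard [2]. It models the design of networks whose links interact, for instance through radio interference. Exact algorithms depend on lower bounds that are both strong and affordable. This paper studies how large a linear program must be to reach a prescribed strength.

### 1.1 Literature Review

Early lower bounds are due to Assad and Xu [2] and to Öncan and Punnen [15]. Pereira, Gendreau and da Cunha [17] showed that both are dominated by a partial application of the reformulation-linearization technique (RLT) [1]. They extended that model to formulations $F_2(K)$, with one block of variables for each forest of $K$ edges. Their main structural result [17, Proposition 3] is that the relaxations are nested as $K$ runs through the divisors of $n-1$.

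The obstacle to using this hierarchy is its size. For $K=2,3,4$, Proposition 4 of [17] prunes the list of forests. On complete graphs it leaves on the order of $n^3$, $n^5$ and $n^6$ forests, respectively.

Later work developed other bounds. Rostami and Malucelli [18] used a partial second level of RLT. Sotirov and Verchère [20] combined an extended formulation with inequalities of the boolean quadric polytope. They also observed that $F_2(1)$ does not imply $y_{ij}\ge x_i+x_j-1$, where $y_{ij}$ stands for $x_ix_j$. Semidefinite bounds appear in [9, 13]. We know of no earlier result on the least size needed to match a general level $K$.

Our formulation uses familiar tools: directed models of spanning trees [10, 21], disjunctive programming [3], and RLT factors taken from assignment constraints [19].

Size lower bounds go back to the factorization method of Yannakakis [22]. The results closest to ours concern the shifted unique disjointness matrices of Braun, Fiorini, Pokutta and Steurer [6]. Braverman and Moitra [8] and Braun and Pokutta [7] bounded their nonnegative rank by information theory. These results, like the lifting theorem of Göös et al. [11] and the recent bounds of Pelleriti and Pokutta [16], determine an exponent up to a constant factor. To separate $n^{K}$ from $n^{K/2}$, we need the exact leading constant.

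### 1.2 Outline of the Paper and Main Contributions

Let $d_v$ be the degree of vertex $v$, and put

$$g=\Big(\prod_{v\in V}d_v\Big)^{1/n}\le \frac{2m}{n}.$$

In Section 2.1, we recall $F_2(K)$ and show that it enumerates at least $\binom{n-1}{K}(g/15)^K$ forests.

In Section 2.2, we introduce formulations $F_W(K)$, for all $1\le K\le n-1$, and prove our first main result (Propositions 1–3):

- The relaxations are nested, and the last one is exact.
- Level $K$ is contained in the relaxation of $F_2(K)$. The containment is strict if $K\le n-2$ and $G$ has a cycle of length at least four.
- Level $K$ enumerates at most $n^2g^K$ forests, and at most $(n-1)^{K+1}$ if $G$ is complete.

We also give a Lagrangian scheme. For rational costs, the bound can be computed exactly in time $g^K$ times a polynomial whose degree does not depend on $K$.

In Section 3, we prove our second main result (Proposition 5). Any cost-independent linear relaxation that is as strong as $F_2(K)$ for all $Q$ has at least $(cg)^K/(nK)-1$ inequalities, with $c=e^{-165}$. This holds for each graph and each $K$, although it is informative only when $g$ is large. The proof rests on an entropy inequality, which is proved in the supplement after the references.

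## 2 Formulations, Linear Programming and Lagrangian Relaxation Bounds

Throughout, $r=n-1$ and $K\in\{1,\dots,r\}$. Let $\phi\le r$ be the ratio of the largest degree of $G$ to the smallest. Let $X$ be the spanning tree polytope of $G$. Let $R_I$ be the convex hull of the points $(\mathbf x,\mathbf x\mathbf x^{\top})$, where $\mathbf x$ is the incidence vector of a spanning tree. The linear programming (LP) bound of a formulation $F$ is written $Z(F)$. Logarithms are natural.

### 2.1 Bounds from the Subgraph Enumeration Formulation

Let $E^K$ be the collection of acyclic sets of $K$ edges. The LP relaxation of $F_2(K)$ [17] minimizes $\sum_{i,j}q_{ij}y_{ij}$ subject to

$$
\begin{aligned}
&\mathbf x\in X,\qquad y_{ij}=y_{ji}, && i,j\in E,\\
&x_i=\sum_{H\in E^K:\,i\in H}s_H,\qquad y_{ij}=\sum_{H\in E^K:\,i\in H}t_{Hj}, && i,j\in E,\\
&s_H\ge0,\qquad \mathbf t_H\in s_HX,\qquad t_{Hi}=s_H, && H\in E^K,\ i\in H.
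\end{aligned}
\tag{1}
$$

This system makes sense whether or not $K$ divides $r$. Denote its projection onto $(\mathbf x,\mathbf y)$ by $R_2(K)$. We use the following description of it.

**Lemma 1.** *A point $(\mathbf x,\mathbf y)$ belongs to $R_2(K)$ if and only if $\mathbf y$ is symmetric, $\mathbf x$ is its diagonal, and*

$$y_{ij}=\frac rK\Pr[i\in H,\ j\in T],\qquad i,j\in E,\tag{2}$$

*for some random pair $(H,T)$ in which $T$ is a spanning tree and $H$ is a set of $K$ edges of $T$. In that case $x_j=\Pr[j\in T]$ for all $j$.*

*Proof.* A solution of (1) has $y_{ii}=x_i$ and $K\sum_Hs_H=\sum_ix_i=r$. Draw $H$ with probability $Ks_H/r$. Then draw $T$ from a decomposition of $\mathbf t_H/s_H$ into spanning trees. All these trees contain $H$, and (2) holds.

Conversely, set $s_F=(r/K)\Pr[H=F]$ and $t_{Fj}=(r/K)\Pr[H=F,\ j\in T]$ for $F\in E^K$. Only $\mathbf x\in X$ needs checking. By (2), $\sum_iy_{ij}=r\Pr[j\in T]$ and $\sum_iy_{ji}=rx_j$. Symmetry gives $x_j=\Pr[j\in T]$, so $\mathbf x\in X$. □

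The next lemma finds a large product family of spanning trees in any graph. The related fact that the degree product governs the number of spanning trees is due to Kostochka [14].

**Lemma 2.** *The set $E$ can be partitioned into nonempty classes $E_1,\dots,E_r$ such that every choice of one edge per class is a spanning tree, and $\prod_{u=1}^r|E_u|\ge(g/15)^r$.*

*Proof.* Order the vertices uniformly at random, and let $b_v$ count the neighbors of $v$ that precede it. Since $b_v$ is uniform on $\{0,\dots,d_v\}$,

$$\mathbb E\ln(1+b_v)=\frac{\ln((d_v+1)!)}{d_v+1}\ge\ln d_v-1.$$

Hence some order has $\prod_v(1+b_v)\ge(g/e)^n$. Insert the vertices in that order.

When $v$ is inserted, consider the components of the subgraph induced by the earlier vertices. For each component adjacent to $v$, create a class consisting of all edges between $v$ and that component. By induction, one edge from each class created so far gives a forest with the same components as the subgraph induced by the inserted vertices. At the end this forest is a spanning tree, so there are $r$ classes.

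The classes created at $v$ have total size $b_v$, so the product of $1+|E_u|$ over them is at least $1+b_v$. Therefore

$$2^r\prod_u|E_u|\ge\prod_u(1+|E_u|)\ge(g/e)^n\ge(g/e^2)^r.$$

Finally, $2e^2<15$. □

Choosing $K$ classes and one edge from each gives a member of $E^K$. The inequality of arithmetic and geometric means, applied over the $\binom rK$ choices of classes, yields the following count.

**Corollary 1.** $|E^K|\ge\binom rK(g/15)^K$. □

### 2.2 Bounds from a Window Formulation

The factor $\binom rK$ arises because $F_2(K)$ lists every set of $K$ edges of every tree. We list only $r$ such sets per tree, and require each of them to agree with one common matrix of products.

Fix a root $v_0$ of maximum degree. Let $D$ be the set of arcs $(u,v)$ with $\{u,v\}\in E$ and $u\ne v_0$. Let $D(i)$ be the set of arcs in $D$ that arise from edge $i$. We identify each spanning tree with the arborescence obtained by directing it toward $v_0$. Every vertex other than $v_0$ then has exactly one outgoing arc. Let $\vec X\subseteq\mathbb R^D$ be the convex hull of these arborescences.

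Arrange the other vertices in a cyclic order $v_1,\dots,v_r$, to be chosen in Section 2.2.1. For $k=1,\dots,r$, the *window* $V_k$ consists of the $K$ consecutive vertices that start at $v_k$. Let $D_k$ be the set of arcs whose tail lies in $V_k$, and put

$$\mathcal H_k=\{T\cap D_k: T\text{ is an arborescence}\}.$$

The new formulation is

$$F_W(K):\qquad\min\Big\{\sum_{i,j\in E}q_{ij}y_{ij}:(\mathbf x,\mathbf y,\mathbf w,\mathbf s,\mathbf t)\in P_W(K),\ \mathbf x\in\{0,1\}^m\Big\},$$

where $P_W(K)$ is defined by the following constraints, for $k=1,\dots,r$:

$$\sum_{H\in\mathcal H_k}s_{kH}=1,\tag{3}$$

$$s_{kH}\ge0,\qquad\mathbf t_{kH}\in s_{kH}\vec X,\qquad t_{kHa}=s_{kH},\qquad H\in\mathcal H_k,\ a\in H,\tag{4}$$

$$w_{ab}=\sum_{H\in\mathcal H_k:\,a\in H}t_{kHb},\qquad a\in D_k,\ b\in D,\tag{5}$$

$$w_{ab}=w_{ba},\qquad a,b\in D,\tag{6}$$

$$y_{ij}=\sum_{a\in D(i)}\sum_{b\in D(j)}w_{ab},\qquad x_i=y_{ii},\qquad i,j\in E.\tag{7}$$

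Denote the projection of $P_W(K)$ onto $(\mathbf x,\mathbf y)$ by $R_W(K)$.

A matrix $\mathbf w$ extends to a solution of (3)–(5) exactly when there are random arborescences $T_1,\dots,T_r$ with

$$w_{ab}=\Pr[a\in T_k,\ b\in T_k],\qquad a\in D_k,\ b\in D.\tag{8}$$

To obtain $T_k$, draw $H$ with probability $s_{kH}$ and then draw from a decomposition of $\mathbf t_{kH}/s_{kH}$. The result satisfies $T_k\cap D_k=H$. Conversely, take $s_{kH}=\Pr[T_k\cap D_k=H]$ and $t_{kHb}=\Pr[T_k\cap D_k=H,\ b\in T_k]$.

Under (6), the trees $T_k$ have equal marginals. Indeed, summing over the arcs $a$ that leave $v_k$ gives

$$\Pr[b\in T_k]=\sum_aw_{ab}=\sum_aw_{ba}=w_{bb}.$$

The last equality uses (8) for a window containing the tail of $b$. Opposite arcs never occur together, so (7) gives

$$\Pr[i\in T_k]=x_i,\qquad i\in E,\ k=1,\dots,r.\tag{9}$$

**Proposition 1.** *For any fixed cyclic order,*

$$R_I=R_W(r)\subseteq R_W(r-1)\subseteq\dots\subseteq R_W(1),$$

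*and $R_W(K)\subseteq R_2(K)$ for every $K$. In particular, $Z(F_W(K))\ge Z(F_2(K))$ for every $Q$.*

*Proof.* Taking all $T_k$ equal to one random tree shows that $R_I\subseteq R_W(K)$. For $K=r$ we have $D_1=D$, and (8) gives the reverse inclusion. The set $D_k$ grows with $K$, so trees that satisfy (8) at one level satisfy it at all lower levels.

Now let $(\mathbf x,\mathbf y)\in R_W(K)$. Draw $k$ uniformly from $\{1,\dots,r\}$, put $T=T_k$, and let $H$ be the set of $K$ edges underlying $T_k\cap D_k$. Each arc belongs to $D_k$ for exactly $K$ values of $k$. Hence

$$\Pr[i\in H,\ j\in T]=\frac1r\sum_{a\in D(i)}\sum_{b\in D(j)}\ \sum_{k:\,a\in D_k}w_{ab}=\frac Kr\,y_{ij}.$$

Lemma 1 completes the proof. □

If $\mathbf x$ is binary, (9) forces all $T_k$ to equal one fixed tree, and then $\mathbf y=\mathbf x\mathbf x^\top$. So $F_W(K)$ is a valid formulation of QMSTP.

We next show that the inclusion in Proposition 1 is strict. The proof extends the observation of [20] on $y_{ij}\ge x_i+x_j-1$ from level $1$ to all levels below the last.

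**Proposition 2.** *Suppose that $G$ has a cycle of length at least four and that $K\le n-2$. Then $R_2(K)\not\subseteq R_W(1)$, and hence $R_W(K)\subsetneq R_2(K)$. If $G$ is also Hamiltonian, then $R_2(K)\not\subseteq R_2(L)$ for all $K<L\le r$, so the inclusions of [17, Proposition 3] are strict.*

*Proof.* Let $C=\{1,\dots,\ell\}$, with $\ell\ge4$, be the edge set of a cycle. Let $G'$ be a connected spanning subgraph whose only cycle is $C$.

We claim that a point of $R_W(1)$ with $\mathbf x$ supported on $G'$ belongs to $R_I$. By (9), each $T_k$ is a spanning tree of $G'$, and it omits edge $j\in C$ with probability $1-x_j$. The omitted edge determines the tree. Thus all $T_k$ have the same distribution, and (8) proves the claim.

Put $\alpha=\min\{\ell-2,(r-K)/K\}>0$. Define a symmetric matrix $\omega\in\mathbb R^{E\times E}$ by

$$\omega_{12}=\alpha,\qquad\omega_{1j}=\omega_{2j}=-\frac{\alpha}{\ell-2},\qquad\omega_{jj'}=\frac{2\alpha}{(\ell-2)(\ell-3)},$$

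for distinct $j,j'\in\{3,\dots,\ell\}$, with all remaining entries zero. Its rows sum to zero and its entries lie in $[-1,\alpha]$.

Draw $j\in C$ uniformly and let $T=E(G')\setminus\{j\}$. The numbers $(K/r)(1+\omega_{ij})$, for $i\in T$, lie in $[0,1]$ and sum to $K$. They are therefore the inclusion probabilities of a random $K$-subset $H$ of $T$. For edges $i,i'$ of $G'$, formula (2) gives

$$y_{ii'}=\frac1\ell\sum_{j\in C\setminus\{i,i'\}}(1+\omega_{ij})=\Pr[i,i'\in T]-\frac{\omega_{ii'}}\ell.$$

The other entries vanish. This matrix is symmetric, so it defines a point of $R_2(K)$. That point has

$$x_1=x_2=1-\frac1\ell,\qquad y_{12}=x_1+x_2-1-\frac\alpha\ell.$$

It violates $y_{12}\ge x_1+x_2-1$, so it is not in $R_I$. By the claim, it is not in $R_W(1)$.

If $\ell=n$, then $\alpha=(r-K)/K$, and the point has $x_1-y_{12}=(r/K)(1-x_2)>0$. By Lemma 1, every point of $R_2(L)$ satisfies

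$$x_1-y_{12}=\frac rL\Pr[1\in H,\ 2\notin T]\le\frac rL(1-x_2).$$

Our point violates this inequality when $L>K$. □

#### 2.2.1 Choosing the Cyclic Order

A window filled with vertices of large degree would be expensive. We avoid this by the greedy argument for the one-dimensional Steinitz lemma.

**Proposition 3.** *One can find in polynomial time a cyclic order such that, for all $K$ and $k$,*

$$|\mathcal H_k|\le\prod_{v\in V_k}d_v\le\phi g^K.$$

*For this order, $F_W(K)$ enumerates at most $r\phi g^K\le n^2g^K$ forests. Its LP relaxation can be written with $O(\phi n^2m\,g^K)$ variables and constraints.*

*Proof.* Let $\gamma$ be the geometric mean of the degrees of the non-root vertices. The choice of the root gives $\gamma\le g$. The numbers $z_v=\ln(d_v/\gamma)$, for $v\ne v_0$, sum to zero. Their extreme values $z_-\le0\le z_+$ satisfy $z_+-z_-\le\ln\phi$.

Build the order one vertex at a time. If the current partial sum is nonpositive, append an unused vertex with $z_v\ge0$. Otherwise append one with $z_v<0$. Such a vertex exists because the total is zero. All partial sums stay in $[z_-,z_+]$.

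The sum over a window is a difference of two partial sums, even when the window wraps around. It is therefore at most $\ln\phi$, which bounds the degree product. A member of $\mathcal H_k$ consists of one outgoing arc for each vertex of $V_k$, which bounds $|\mathcal H_k|$.

The polytope $\vec X$ consists of the nonnegative vectors that have total weight one on the arcs leaving each non-root vertex and that, as capacities, allow a unit flow from each such vertex to $v_0$ [10, 21]. This description has $O(nm)$ variables and constraints. Multiplying its right-hand sides by $s_{kH}$ expresses (4). Constraints (5)–(7) add $O(K|D|^2)$ equations. These fit within the stated bound because $|D|\le2m\le n\phi g$. □

We use this order from now on. On complete graphs the number of forests is at most $(n-1)^{K+1}$, whereas $|E^K|=\Theta(n^{2K})$ for fixed $K$.

#### 2.2.2 Lagrangian Relaxation

Write $q_{ab}=q_{ij}$ for $a\in D(i)$ and $b\in D(j)$. Attach multipliers $\theta^k_{ab}$ to (5), and set $\theta^k_{ab}=0$ for $a\notin D_k$. There are only $O(Km^2)$ multipliers. Call $\theta$ *admissible* if

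$$\sum_{k=1}^r(\theta^k_{ab}+\theta^k_{ba})=q_{ab}+q_{ba},\qquad a,b\in D.$$

For admissible $\theta$, define

$$L_W(\theta)=\sum_{k=1}^r\ \min_T\sum_{a,b\in T}\theta^k_{ab},\tag{10}$$

where $T$ ranges over the arborescences. Once $T\cap D_k$ is fixed, the $k$th objective in (10) is linear in $T$. This gives the following procedure.

**Algorithm 1:**

1. For each $k$ and each choice $H$ of one outgoing arc per vertex of $V_k$, delete the arcs in $D_k\setminus H$. Find a minimum arborescence for the arc costs $\sum_{a\in H}\theta^k_{ab}$. Discard $H$ if no arborescence remains.
2. For each $k$, let $\overline q_k$ be the least cost found.
3. Return $L_W(\theta)=\sum_k\overline q_k$.

Each arborescence problem is set up and solved in $O(nm)$ operations with the algorithm of Edmonds [10]. So Algorithm 1 takes $O(\phi n^2m\,g^K)$ operations.

**Proposition 4.** *$Z(F_W(K))$ is the maximum of $L_W(\theta)$ over admissible $\theta$. For rational $Q$, it can be computed exactly in time $g^K$ times a polynomial in the input length, of degree independent of $K$.*

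*Proof.* Substitute (7) into the objective and dualize (5). The matrix $\mathbf w$ is then constrained only by symmetry. Its contribution to the minimum is zero if $\theta$ is admissible and $-\infty$ otherwise. What remains splits by window. The $k$th part minimizes the expectation of $\sum_{a,b\in T_k}\theta^k_{ab}$ over random arborescences, which gives the $k$th term of (10). LP duality proves the first claim.

For the second, we use the equivalence of optimization and separation [12, Theorem 6.4.9]. For rational polyhedra with a known bound on the encoding length of each defining inequality, either problem can be solved in polynomial time with an oracle for the other.

By (8), the feasible matrices $\mathbf w$ are the symmetric ones whose restriction to $D_k\times D$ lies, for each $k$, in a certain 0-1 polytope of dimension $O(m^2)$. Algorithm 1 optimizes over each of these $r$ polytopes. We can thus separate over each of them, and hence optimize over the feasible matrices. Only polynomially many calls to Algorithm 1 are made, each with costs of polynomial encoding length. □

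**Corollary 2.** *On graphs of bounded average degree, including planar graphs, and for $K=O(\log n)$, the relaxation of $F_W(K)$ has polynomial size. For rational costs, it yields a lower bound of at least $Z(F_2(K))$ in polynomial time.* □

By contrast, $F_2(\lceil\ln n\rceil)$ enumerates $n^{\Omega(\log n)}$ forests on every connected graph.

## 3 Lower Bounds on the Size of Formulations

A *linear relaxation of size $N$* for $G$ is a system of $N$ linear inequalities and any number of linear equations, in $\mathbf y$ and any auxiliary variables. The system must not depend on $Q$. For every spanning tree with incidence vector $\mathbf x$, it must have a solution with $\mathbf y=\mathbf x\mathbf x^\top$. Its bound is the infimum of $\sum_{i,j}q_{ij}y_{ij}$ over its solutions.

We follow the information-theoretic approach of [7, 8]. It splits the argument into coordinates as in [4], and we use the conditioning of [5] to do so. Each coordinate is a signed version of the index function, a standard device in communication complexity. The new ingredient is an inequality for one coordinate with the exact leading coefficient.

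### 3.1 An Entropy Inequality

For a positive integer $k$, let $\xi\in\{-1,1\}^k$ and $\eta=(j,\varepsilon)\in\{1,\dots,k\}\times\{-1,1\}$, and define

$$\sigma(\xi,\eta)=\varepsilon\,\xi(j).$$

Here $\mathbb E$ denotes expectation over independent uniform $\xi$ and $\eta$. The function $\sigma$ has mean zero in either argument when the other is fixed. So $\mathbb E_\pm[f]=\mathbb E[(1\pm\sigma)f]$ is the expectation of $f$ conditioned on $\sigma=\pm1$.

For nonnegative functions $A(\xi)$ and $B(\eta)$, put

$$a(\eta)=\mathbb E_\xi[(1+\sigma)A],\qquad b(\xi)=\mathbb E_\eta[(1+\sigma)B],$$

$$J(A,B)=\mathbb E_+\Big[AB\ln\frac{AB}{ab}\Big]=\mathbb E_+[AB\ln(AB)]-\mathbb E[Ba\ln a]-\mathbb E[Ab\ln b].\tag{11}$$

Terms of weight zero are taken to be zero.

**Lemma 3.** *If $\ln k\ge161$, then all nonnegative $A$ and $B$ satisfy*

$$J(A,B)\ge(\ln k-161)\big(\mathbb E_+[AB]-\mathbb E_-[AB]\big).$$

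*Proof.* We truncate the function $w\ln w$ at a height proportional to $k$. The truncation error is an integral of products, which the small operator norm of $\sigma$ controls. The full argument is in Section A of the supplement. □

### 3.2 The Size Bound

**Proposition 5.** *Let $G$ be a connected simple graph and $1\le K\le n-1$. Suppose that a linear relaxation of size $N$ has bound at least $Z(F_2(K))$ for every $Q\in\{-1,0,1\}^{E\times E}$. Then*

$$N+1\ge\frac{(cg)^K}{nK},\qquad c=e^{-165}.$$

*Proof.* Put $\rho=r/K$.

*Step 1: a factorization.* For $S\subseteq E$, consider the objective

$$\sum_{i,j\in S}y_{ij}-2\sum_{i\in S}y_{ii},$$

whose coefficients lie in $\{-1,0,1\}$. By Lemma 1, its value at a point of $R_2(K)$ is $\rho$ times the expectation of $|H\cap S|\,(|T\cap S|-2)$. This product is negative only when $|H\cap S|=|T\cap S|=1$. So the objective is at least $-\rho$ on $R_2(K)$, and hence on the given relaxation.

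We now argue as in [6, 22]. By Farkas' lemma, on the solutions of the relaxation, the objective plus $\rho$ is a nonnegative combination of the $N$ slacks and the constant $1$. Evaluate this identity at one fixed solution for each spanning tree $T$. We obtain nonnegative functions $A_l$ and $B_l$ with

$$M(S,T):=\rho+|S\cap T|^2-2|S\cap T|=\sum_{l=0}^NA_l(S)B_l(T).\tag{12}$$

Note that $M=\rho$ when $|S\cap T|=0$, and $M=\rho-1$ when $|S\cap T|=1$. In all cases $M/\rho\le1+rK\le nK$.

*Step 2: a random set and a random tree.* Take the classes of Lemma 2. Number them so that those with at least $3e^{161}$ edges are $E_1,\dots,E_p$. For $u\le p$, put $k_u=\lfloor|E_u|/2\rfloor\ge|E_u|/3$. The remaining classes contribute negative terms to the middle sum below, so

$$\sum_{u=1}^p(\ln k_u-161)\ge\sum_{u=1}^r\Big(\ln\frac{|E_u|}3-161\Big)\ge r(\ln g-165).\tag{13}$$

If $p=0$, this shows that $cg\le1$, and the claim is trivial. Assume $p\ge1$.

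For $u\le p$, label $2k_u$ edges of $E_u$ by the elements of $\{1,\dots,k_u\}\times\{-1,1\}$. Fix one edge in each remaining class. A tuple of labels $\eta=(\eta_1,\dots,\eta_p)$ then specifies a spanning tree $T(\eta)$.

Given $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_u\in\{-1,1\}^{k_u}$, let $S(\xi)$ contain, for each $u\le p$, the edges of $E_u$ whose label $\eta'$ has $\sigma(\xi_u,\eta')=-1$. Then

$$|S(\xi)\cap T(\eta)|=|\{u:\sigma(\xi_u,\eta_u)=-1\}|.$$

We write $A_l(\xi)$ for $A_l(S(\xi))$ and $B_l(\eta)$ for $B_l(T(\eta))$.

Draw the pairs $(\xi_u,\eta_u)$ independently, each uniformly subject to $\sigma(\xi_u,\eta_u)=1$. By (12), we can then draw $\Gamma\in\{0,\dots,N\}$ with

$$\Pr[\Gamma=l\mid\xi,\eta]=A_l(\xi)B_l(\eta)/\rho.$$

With $I$ denoting mutual information, we estimate

$$\mathcal I=I(\Gamma;\xi\mid\eta)+I(\Gamma;\eta\mid\xi)$$

from both sides.

*Step 3: the lower estimate.* Fix $u$ and let $\Omega_u=(\eta_{<u},\xi_{>u})$. Condition on a value of $\Omega_u$. The variables $\xi_{<u}$, $\eta_{>u}$ and $(\xi_u,\eta_u)$ are then mutually independent.

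Average $A_l$ over $\xi_{<u}$ to get a function $\overline A_l(\xi_u)$. Average $B_l$ over $\eta_{>u}$ to get $\overline B_l(\eta_u)$. All coordinates other than $u$ have $\sigma=1$. So for arbitrary arguments $\xi_u$ and $\eta_u$, (12) gives

$$\sum_l\overline A_l(\xi_u)\overline B_l(\eta_u)=\begin{cases}\rho&\text{if }\sigma(\xi_u,\eta_u)=1,\\ \rho-1&\text{if }\sigma(\xi_u,\eta_u)=-1.\end{cases}\tag{14}$$

Let $a_l$ and $b_l$ be the functions associated with $\overline A_l$ and $\overline B_l$ in Section 3.1. Under the conditioning, the probability of $\Gamma=l$ is

- $\overline A_l\overline B_l/\rho$ given both $\xi_u$ and $\eta_u$;
- $a_l\overline B_l/\rho$ given only $\eta_u$;
- $\overline A_lb_l/\rho$ given only $\xi_u$.

For this value of $\Omega_u$, the sum $I(\Gamma;\xi_u\mid\eta_u)+I(\Gamma;\eta_u\mid\xi_u)$ therefore equals $\rho^{-1}\sum_lJ(\overline A_l,\overline B_l)$. Apply Lemma 3 and (14), and then average over $\Omega_u$:

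$$I(\Gamma;\xi_u\mid\eta_{\le u},\xi_{>u})+I(\Gamma;\eta_u\mid\eta_{<u},\xi_{\ge u})\ge\frac{\ln k_u-161}{\rho}.$$

Given $(\eta_{\le u},\xi_{>u})$, the variable $\eta_{>u}$ is independent of $\xi_u$. Adding it to the conditioning cannot decrease the first term. Likewise, adding $\xi_{<u}$ cannot decrease the second. The chain rule and (13) now give

$$\mathcal I=\sum_{u=1}^p\big[I(\Gamma;\xi_u\mid\eta,\xi_{>u})+I(\Gamma;\eta_u\mid\xi,\eta_{<u})\big]\ge K(\ln g-165).\tag{15}$$

*Step 4: the upper estimate.* Expanding in entropies shows that

$$\mathcal I=I(\Gamma;\xi,\eta)+I(\xi;\eta\mid\Gamma)-I(\xi;\eta).$$

The first term is at most $\ln(N+1)$, and $I(\xi;\eta)=p\ln2$.

Let $\pi_l=\Pr[\Gamma=l]$, and let $e_l$ be the mean of $A_lB_l$ under the uniform measure on all pairs $(\xi,\eta)$. Suppose $\pi_l>0$. With respect to that measure, the law of $(\xi,\eta)$ given $\Gamma=l$ has density $2^pA_lB_l/(\rho\pi_l)$ on its support. The function $A_lB_l/e_l$ is the density of a product distribution. Mutual information is at most the relative entropy to any product distribution, so

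$$I(\xi;\eta\mid\Gamma=l)\le p\ln2+\ln\frac{e_l}{\rho\pi_l}.$$

By Jensen's inequality and (12),

$$\sum_{l:\,\pi_l>0}\pi_l\ln\frac{e_l}{\rho\pi_l}\le\ln\frac{\sum_le_l}\rho\le\ln(nK).$$

Thus $\mathcal I\le\ln(N+1)+\ln(nK)$. Comparing with (15) proves the proposition. □

Propositions 1, 3 and 5 combine as follows.

**Corollary 3.** *Let $N(G,K)$ be the least size of a linear relaxation whose bound is at least $Z(F_2(K))$ for all $Q$. For every connected simple graph $G$ and every $1\le K\le n-1$,*

$$\frac{(cg)^K}{nK}-1\ \le\ N(G,K)\ \le\ O(\phi n^2m\,g^K).$$

*For complete graphs and fixed $K\ge2$, $N(G,K)$ lies between $\Omega(n^{K-1})$ and $O(n^{K+4})$. For complete graphs and $K\to\infty$, it equals $n^{(1+o(1))K}$.* □

## 4 Conclusion

The window hierarchy is at least as strong as the hierarchy $F_2(K)$ of [17] at every level. Its polytopes are strictly smaller below the last level when the graph has a cycle of length at least four. Its size grows as $g^K$, without the factor $\binom{n-1}K$ present in $F_2(K)$. No linear relaxation of the same strength is smaller by more than a factor $2^{O(K)}n^{O(1)}$.

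We have not optimized the constant $c$, and Proposition 5 does not cover semidefinite relaxations. We claim no dominance over the pruned variants in [17] or over the bounds in [9, 13, 18, 20]. A computational comparison with those methods remains to be done.

# Supplement

## A Proof of Lemma 3

We keep the notation of Section 3.1 and put $\lambda=\ln k\ge161$. Norms are $L^2$ norms for the uniform measures, and $\mathrm i$ is the imaginary unit.

**Preliminaries.** The operator $f\mapsto\mathbb E_\xi[f\sigma]$ sends $f$ to the function $(j,\varepsilon)\mapsto\varepsilon\,\mathbb E[f(\xi)\xi(j)]$. By Bessel's inequality, its norm is at most $k^{-1/2}$. Its adjoint $f'\mapsto\mathbb E_\eta[f'\sigma]$ has the same norm, and both operators annihilate constants. Hence all complex functions $f(\xi)$ and $f'(\eta)$ satisfy

$$|\mathbb E[ff'\sigma]|\le k^{-1/2}\,\|f-1\|\,\|f'-1\|.\tag{16}$$

Jensen's inequality gives $\mathbb E_\xi[(1+\sigma)A\ln A]\ge a\ln a$, and similarly for $B$. So $J\ge0$. By (11), $J$ is continuous and is homogeneous of degree one in each argument. We may therefore assume that $A,B>0$ and $\mathbb EA=\mathbb EB=1$.

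Put $W=AB$ and $\beta=\mathbb E[W\sigma]$, so that $\mathbb E_\pm W=1\pm\beta$. We must show that $J\ge2(\lambda-161)\beta$, and we may assume $\beta>0$.

Let $\vartheta=k/4096$ and $\tau=k^{1/4}$, so that $e\le\tau\le\vartheta$. For $w>0$, define

$$\psi(w)=w\ln\frac{(1+\vartheta)w}{w+\vartheta}-\frac{\vartheta}{1+\vartheta}(w-1).$$

Then $\psi(1)=\psi'(1)=0$ and $\psi''(w)=\vartheta^2/(w(w+\vartheta)^2)$. In particular, $\psi$ is convex and nonnegative. We claim that

$$\tfrac14(\sqrt w-1)^2\le\psi(w)\le w\ln w-w+1,\qquad\psi(w)\ge\frac\lambda{16}(w-\tau)_+.\tag{17}$$

The upper bound follows from $\psi''(w)\le1/w$. For $w\le\vartheta$ we have $\psi''(w)\ge1/(4w)$, and so

$$\psi(w)\ge\tfrac14(w\ln w-w+1)\ge\tfrac14(\sqrt w-1)^2.$$

For $w\ge\vartheta$ we have $\psi'(w)\ge\frac14\ln\vartheta\ge\frac14$, which exceeds the derivative of $\frac14(\sqrt w-1)^2$. Finally, $\psi'(\tau)\ge\frac14\ln\tau=\lambda/16$, and convexity gives the last bound in (17).

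Define

$$\Psi_\pm=\mathbb E_\pm\psi(W),\qquad\Psi=\mathbb E\psi(W)=\frac{\Psi_++\Psi_-}2,\qquad h=\mathbb E(\sqrt W-1)^2\le4\Psi.$$

Since $A=\mathbb E_\eta W$ and $B=\mathbb E_\xi W$, Jensen's inequality gives

$$\mathbb E\psi(A),\ \mathbb E\psi(B)\le\Psi,\qquad\|\sqrt A-1\|^2,\ \|\sqrt B-1\|^2\le h.\tag{18}$$

**Step 1: an upper bound on $h$.** By (16) and (18), $|\mathbb E[\sqrt W\sigma]|\le k^{-1/2}h\le h/4$. Therefore

$$4\Psi_-\ge\mathbb E_-(\sqrt W-1)^2=h-\beta+2\,\mathbb E[\sqrt W\sigma]\ge\frac h2-\beta,$$

that is,

$$h\le8\Psi_-+2\beta.\tag{19}$$

**Step 2: a lower bound on $\Psi_+$.** Let $\Lambda=\ln(1+\vartheta)-\vartheta/(1+\vartheta)$, so that $\Lambda\ge\lambda-9.5$. We can write

$$\psi(w)=\Lambda w-w\ln(1+\vartheta/w)+\frac\vartheta{1+\vartheta}.$$

It follows that

$$\Psi_+-\Psi_-=2\Lambda\beta-2\mathcal E,\qquad\mathcal E=\mathbb E[W\ln(1+\vartheta/W)\,\sigma].\tag{20}$$

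We use the classical Fourier transform

$$\int_{-\infty}^\infty\frac{e^{\mathrm itz}}{\cosh\pi t}\,dt=\frac1{\cosh(z/2)}.$$

At $z=\ln v$, it gives

$$\frac1{1+v}=\frac12\int_{-\infty}^\infty\frac{v^{-1/2+\mathrm it}}{\cosh\pi t}\,dt.$$

Integrate over $0<v<\vartheta/W$ and multiply by $W$. The double integral converges absolutely, so

$$W\ln(1+\vartheta/W)=\int_{-\infty}^\infty\frac{\vartheta^{1/2+\mathrm it}\,A^{1/2-\mathrm it}\,B^{1/2-\mathrm it}}{(1+2\mathrm it)\cosh\pi t}\,dt.$$

On $v>0$, the derivative of $v^{1-2\mathrm it}$ has modulus $|1+2\mathrm it|$. Hence $|w^{1/2-\mathrm it}-1|\le|1+2\mathrm it|\,|\sqrt w-1|$. Applying (16) and (18) under the integral gives

$$|\mathcal E|\le\sqrt{\frac\vartheta k}\;h\int_{-\infty}^\infty\frac{|1+2\mathrm it|}{\cosh\pi t}\,dt\le\frac h{64}\Big(1+\frac8{\pi^2}\Big)\le\frac h{32}.$$

Here we used $|1+2\mathrm it|\le1+2|t|$, $\int dt/\cosh\pi t=1$ and $1/\cosh\pi t\le2e^{-\pi|t|}$.

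By (19), $2|\mathcal E|\le\Psi_-/2+\beta/8$. Substituting into (20) gives $\Psi_+\ge\Psi_-/2+2(\lambda-10)\beta$. Both terms on the right are nonnegative, so

$$\Psi_+\ge2(\lambda-10)\beta,\qquad\Psi\le\tfrac32\Psi_+.\tag{21}$$

**Step 3: comparing $J$ with $\Psi_+$.** Write $a=1+\mu$ and $b=1+\nu$, where $\mu=\mathbb E_\xi[A\sigma]$ and $\nu=\mathbb E_\eta[B\sigma]$. Then $|\mu|,|\nu|\le1$ and $\mathbb E[B\mu]=\mathbb E[A\nu]=\beta$.

By (17), $\mathbb E_+[W\ln W]\ge\Psi_++\beta$. Also $a\ln a\le\mu+\mu^2$ and $b\ln b\le\nu+\nu^2$. Thus (11) yields

$$J\ge\Psi_+-\beta-\mathbb E[B\mu^2]-\mathbb E[A\nu^2].\tag{22}$$

Put $A'=\min\{A,\tau\}$, $B'=\min\{B,\tau\}$ and $\kappa=16\Psi/\lambda$. By (17) and (18), both $\mathbb E[A-A']$ and $\mathbb E[B-B']$ are at most $\min\{1,\kappa\}$. Let $\mu'=\mathbb E_\xi[A'\sigma]$. Then $|\mu-\mu'|\le\min\{1,\kappa\}$, and so $(\mu-\mu')^2\le\kappa$.

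Since $(A'-1)^2\le4\tau(\sqrt A-1)^2$, the operator norm bound gives $\mathbb E[\mu'^2]\le4\tau h/k$. Consequently,

$$
\begin{aligned}
\mathbb E[B\mu^2]&\le\mathbb E[B-B']+2\,\mathbb E[B'(\mu-\mu')^2]+2\,\mathbb E[B'\mu'^2]\\
&\le3\kappa+\frac{8\tau^2h}k\ \le\ \frac{48\Psi}\lambda+\frac{32\Psi}{\sqrt k}\ \le\ \frac{50\Psi}\lambda.
\end{aligned}
$$

The same argument with the adjoint operator gives $\mathbb E[A\nu^2]\le50\Psi/\lambda$. Inserting both bounds into (22) and using (21), we obtain

$$J\ge\Big(1-\frac{150}\lambda\Big)\Psi_+-\beta\ge2\beta\Big[\Big(1-\frac{150}\lambda\Big)(\lambda-10)-\frac12\Big]\ge2(\lambda-161)\beta.\qquad\square$$
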